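# On the Exact Complexity of Shuffled Gradient Methods for Non-Convex Smooth Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Koloskova, Doikov, Stich and Jaggi proved a convergence theorem for SGD with an arbitrary data order on smooth non-convex sums of $n$ functions. They asked whether the $n/\epsilon$ term in the complexity of random reshuffling can be removed at no cost in the stochastic term.

We strengthen their theorem and answer this question. For random reshuffling, the factor $n$ multiplies only the negative curvature of the components, and it disappears when that curvature is small. For general smooth functions, we improve the complexity to
$$\frac{n}{\epsilon\log n}+\min\Big\{\frac{\sqrt n\,\sigma}{\epsilon^{3/2}},\frac{\sigma^2}{\epsilon^2}\Big\}$$
and prove a matching lower bound for constant stepsizes. Thus, in contrast to the convex case, reshuffling can be slower than sampling with replacement by a factor $n/\log n$. We also prove that the known complexity $n\sigma/\epsilon^{3/2}$ of incremental gradient and single shuffle is optimal.

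## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],\tag{1}$$
whose components are $L$-smooth and possibly non-convex, and the method
$$x_{t+1}=x_t-\gamma\nabla f_{i_t}(x_t).\tag{2}$$
Let $F_0=f(x_0)-f^\star$, where $f^\star=\inf f>-\infty$, and let $\sigma^2$ bound the variance of the component gradients. The goal is to reach
$$\mathcal E_T:=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le\epsilon .$$

With independent uniform indices (SGD), $LF_0\cdot O(1/\epsilon+\sigma^2/\epsilon^2)$ iterations suffice. Implementations usually run through a permutation of the data instead. The permutation may be given (Incremental Gradient, IG), drawn once (Single Shuffle, SS), or redrawn in each epoch (Random Reshuffling, RR).

To our knowledge, the state of the art for RR consists of two incomparable bounds:
$$LF_0\cdot O\Big(\frac n\epsilon+\frac{\sqrt n\,\sigma}{\epsilon^{3/2}}\Big)\qquad\text{and}\qquad LF_0\cdot O\Big(\frac1\epsilon+\min\Big\{\frac{n\sigma}{\epsilon^{3/2}},\frac{n\sigma^2}{\epsilon^2}\Big\}\Big).\tag{3}$$
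The first (Mishchenko et al., 2020; Nguyen et al., 2021) needs $\gamma\lesssim1/(Ln)$ and is never below the cost of full gradient descent. The second follows from the main theorem of Koloskova et al. (2024) and also holds for IG and SS. Koloskova et al. left open whether RR attains the first term of the second bound together with the second term of the first. For convex components, Z. Liu (2026a,b) recently obtained the analogous result for function values.

We settle the non-convex question. Our contributions are the following (see Table 1).

- **Arbitrary orders.** We prove a bound that holds along every trajectory and for any division of the iterations into short blocks (Theorem 5.1). It implies the main theorem of Koloskova et al.
- **Faster rates for RR.** We improve both bounds in (3) (Theorem 5.2). The gain over the first is logarithmic for general smooth functions and as large as $n$ for weakly convex ones. In the second, the factor $n\sigma^2/\epsilon$ becomes $ne^{-c\epsilon/\sigma^2}$ when $\epsilon\gtrsim\sigma^2$.
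- **Matching lower bounds.** Above a stepsize of order $\log n/(Ln)$, method (2) can keep a large gradient at every iterate, for every sequence of permutations (Theorem 5.4). This determines the complexity of RR and answers the open question negatively in general. We also show that SS is no better than IG in the worst case, so it is at least $\sqrt n$ times slower than RR at high accuracy (Theorem 5.5).

| Setting | Best previous bound | This work |
|---|---|---|
| RR, $\epsilon\le c\sigma^2$ | $O\big(\frac n\epsilon+\frac{\sqrt n\sigma}{\epsilon^{3/2}}\big)$ | $\Theta\big(\frac n{\epsilon\log n}+\mathcal S\big)$ |
| RR, $\rho$-weakly convex $f_i$ | the bounds (3) | $O\big(\frac{1+n\rho/L}{\epsilon\log(2+n\rho/L)}+\mathcal S\big)$ |
| RR, $\epsilon\ge C\sigma^2$ | $O\big(\frac1\epsilon+\frac{n\sigma^2}{\epsilon^2}\big)$ | $O\big(\frac1\epsilon+\frac n\epsilon e^{-c\epsilon/\sigma^2}\big)$ |
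| IG and SS, $\epsilon\le c\sigma^2$ | $O\big(\frac{n\sigma}{\epsilon^{3/2}}\big)$ | $\Theta\big(\frac{n\sigma}{\epsilon^{3/2}}\big)$ |

*Table 1. Iterations needed for $\mathcal E_T\le\epsilon$, divided by $LF_0$. Here $\mathcal S:=\min\{\sqrt n\sigma/\epsilon^{3/2},\sigma^2/\epsilon^2\}$. The lower bounds concern constant stepsizes and hold under the conditions of Corollary 5.6.*

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 2 Related work

**Theoretical guarantees.** The non-convex analyses of Mishchenko et al. (2020) and Nguyen et al. (2021) treat an epoch as one inexact gradient step, which forces $\gamma\lesssim1/(Ln)$. Larger steps are understood for convex components. Nagaraj et al. (2019) introduced a coupling of permutations, and Sherman et al. (2021) related sampling without replacement to algorithmic stability.

Z. Liu (2026a,b) proved that RR dominates SGD for convex components, assuming bounded variance only at the minimizer, and gave lower bounds. Chen and Zhang (2026) and H. Liu et al. (2026) treat the last iterate. Our Theorem 5.2(a) has the same form as Z. Liu's bound, and we claim no improvement in the convex case.

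**Lower bounds.** Safran and Shamir (2020), Rajput et al. (2020) and Cha et al. (2023) give lower bounds for convex or Polyak–Łojasiewicz objectives. Our bound on the stochastic term of RR uses a standard quadratic of this kind. De Sa (2020) and X. Liu (2026) exhibit convex quadratics on which RR is worse than SGD. Drori and Shamir (2020) prove stationarity lower bounds for SGD with independent noise. These results do not decide whether the $n/\epsilon$ term in (3) is needed.

**Arbitrary orderings.** Mohtashami et al. (2022) and Lu et al. (2022a) bound the error of a general order through partial sums of gradient deviations. Lu et al. (2022b) choose permutations that make these sums small. The closest work to ours is Koloskova et al. (2024), from which we take the idea of blocks of length $\Theta(1/(L\gamma))$.

**Stability and memorization.** Lemma B.1 is a permutation analogue of the second-moment bound for stable algorithms of Feldman and Vondrák (2018); see also Bousquet et al. (2020). We combine it with the expansion estimate for gradient steps used by Hardt et al. (2016). Objectives that make the iterate encode the examples it has seen are known from generalization lower bounds (Schliserman et al., 2024). Our constructions use that idea under a tight smoothness budget.

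## 3 The Algorithm

The indices $i_t\in[n]$ in (2) may be deterministic or random. An *epoch* is a range of iterations $kn\le t<(k+1)n$. An order is *permutation-based* if every epoch uses every index once.

**Example 3.1 (SGD).** The indices are independent and uniform.

**Example 3.2 (IG and SS).** We have $i_t=\pi(t\bmod n)$ for one bijection $\pi:\{0,\dots,n-1\}\to[n]$. It is fixed for IG and uniformly random for SS.

**Example 3.3 (RR).** Each epoch uses an independent uniformly random bijection.

## 4 Assumptions

The main theorem needs only smoothness.

**Assumption 4.1.** Each $\nabla f_i$ is $L$-Lipschitz.

Write $d_i:=\nabla f_i-\nabla f$. For specific orders we use two more parameters.

**Assumption 4.2.** For all $x$, $\frac1n\sum_i\|d_i(x)\|^2\le\sigma^2$.

**Assumption 4.3.** Each $f_i+\frac\rho2\|\cdot\|^2$ is convex, where $0\le\rho\le L$.

Assumption 4.3 is no restriction, since Assumption 4.1 implies it with $\rho=L$.

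### 4.1 Quantifying the data orders

**Definition 4.4 (Block sums).** Let $0=t_0<t_1<\dots<t_K=T$ and $b_k=t_{k+1}-t_k$. The partition is *admissible* if $L\gamma b_k\le1/8$ for all $k$. Its block sums are
$$E_{k,j}:=\sum_{t=t_k}^{t_k+j-1}d_{i_t}(x_{t_k}),\qquad 0\le j\le b_k .$$

### 4.2 Comparison to the prior quantity

Koloskova et al. use blocks of equal length $\tau$. Their *sequence correlation* $\sigma_\tau^2$ bounds the conditional second moment of these sums with $x_{t_k}$ replaced by an arbitrary point. It must do so for every block and every past order. For RR, this loses a large factor even on quadratics.

**Example 4.5.** Let $\tau<n$ divide $n$, and let $f_i(x)=\frac L2x^2+a_ix$. Set $\tau$ of the $a_i$ equal to $\sigma\sqrt{(n-\tau)/\tau}$ and the others equal to $-\sigma\sqrt{\tau/(n-\tau)}$. The variance is $\sigma^2$. With positive probability, the positive coefficients are left for the last block of an epoch, so $\sigma_\tau^2\ge\tau(n-\tau)\sigma^2$. In contrast, $\mathbb E\|E_{k,j}\|^2\le\tau\sigma^2$.

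### 4.3 The time needed to learn a permutation

This subsection is informal. The sums $E_{k,j}$ behave like sums of independent terms unless $x_{t_k}$ carries substantial information about which indices remain in the epoch.

Exchanging two indices moves the iterate by about $\gamma\sigma$. Only negative curvature can enlarge this difference, and within an epoch it does so by at most $e^{\rho\gamma n}$. Gradients change by $\sigma$ only when the difference reaches $\sigma/L$. The transition should therefore occur at $\rho\gamma n\asymp\log(1/(L\gamma))$, which for $\rho=L$ means $\gamma\asymp\log n/(Ln)$.

## 5 Main theorem

**Theorem 5.1.** Under Assumption 4.1, for every index sequence and every admissible partition,
$$\sum_{t=0}^{T-1}\|\nabla f(x_t)\|^2\le\frac{5F_0}\gamma+5\sum_{k=0}^{K-2}\frac{\|E_{k,b_k}\|^2}{b_k}+28L^2\gamma^2\sum_{k=0}^{K-1}\sum_{j=0}^{b_k-1}\|E_{k,j}\|^2.\tag{4}$$

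The proof is in Appendix A. The argument of Koloskova et al. also evaluates deviations at the start of each block. Theorem 5.1 keeps this information in the statement, allows unequal blocks, and separates complete block sums from partial ones. Its proof needs no virtual sequence.

### 5.1 Implications for the special cases

**Arbitrary orders.** Take blocks of length $\tau=\lfloor1/(8\sqrt3L\gamma)\rfloor\ge1$, the last possibly shorter. Then $\mathbb E\|E_{k,j}\|^2\le\sigma_\tau^2$ and $K-1\le T/\tau$, so
$$\mathcal E_T\le\frac{5F_0}{\gamma T}+\Big(\frac5{\tau^2}+28L^2\gamma^2\Big)\sigma_\tau^2=O\Big(\frac{F_0}{\gamma T}+L^2\gamma^2\sigma_\tau^2\Big).$$
This is the main theorem of Koloskova et al. (2024).

**SGD, IG and SS.** Their corollaries therefore follow as well, including the classical SGD rate and the second bound in (3).

### 5.2 Random Reshuffling

**Theorem 5.2.** Run RR under Assumptions 4.1–4.3, and let $T\ge1$.

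(a) If $L\gamma\,e^{2\rho\gamma n}\le1/16$, then
$$\mathcal E_T\le\frac{5F_0}{\gamma T}+C\min\{L\gamma,\;nL^2\gamma^2\}\,\sigma^2 .$$
The condition holds for all $\displaystyle\gamma\le\bar\gamma:=\frac{\ln(2+\rho n/L)}{32(L+\rho n)}$.

(b) If $\gamma\le1/(8L)$, then
$$\mathcal E_T\le\frac{5F_0}{\gamma T}+C\sigma^2\ln(2+L\gamma n).$$

The proof is in Appendix B. The noise term of Koloskova et al. for RR is $n\min\{L\gamma,nL^2\gamma^2\}\sigma^2$. Part (a) divides it by $n$. For large steps, part (b) replaces $L\gamma n$ by its logarithm.

**Corollary 5.3.** With a suitable constant stepsize, RR has $\mathcal E_T\le\epsilon$ whenever
$$T\ge CF_0\Big(\frac{L+\rho n}{\epsilon\ln(2+\rho n/L)}+L\mathcal S\Big).\tag{5}$$
If $\epsilon\ge C\sigma^2$, then $T\ge CLF_0(1+ne^{-c\epsilon/\sigma^2})/\epsilon$ also suffices.

*Proof.* In (a), take $\gamma=\min\big\{\bar\gamma,\frac cL\max\{\frac\epsilon{\sigma^2},\frac{\sqrt\epsilon}{\sqrt n\sigma}\}\big\}$. In (b), take $L\gamma=\min\{1/8,\,e^{c\epsilon/\sigma^2}/n\}$. ∎

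If $\rho=O(L/n)$, the first term of (5) is $O(LF_0/\epsilon)$. For this class, the question of Koloskova et al. has a positive answer.

### 5.3 Lower bounds

Let $n_0$ be a sufficiently large absolute constant. The results below are proved in Appendix C.

**Theorem 5.4 (All permutation-based orders).** Let $n\ge n_0$, $L,G>0$, $T\ge1$ and $\gamma\ge C\ln n/(Ln)$. There are $L$-smooth functions $f_1,\dots,f_n$ with $\|\nabla f_i\|\le CG$ everywhere and $F_0\le C\gamma nG^2$ such that, for every permutation-based order,
$$\|\nabla f(x_t)\|\ge G\qquad\text{for all }t<T.$$

The bound on $F_0$ does not depend on $T$. With Theorem 5.2(a), this gives a sharp transition for general smooth functions. The worst-case long-run error of RR is $O(\sigma^2\log n/n)$ at $\gamma=c\ln n/(Ln)$, and it is $\Omega(\sigma^2)$ at $\gamma=C\ln n/(Ln)$.

**Theorem 5.5 (One repeated permutation).** Let $n\ge n_0$, $L,\sigma,\gamma>0$ and $N=\max\{n,1/(L\gamma)\}$. There is an instance satisfying Assumptions 4.1 and 4.2, with $F_0\le C\gamma\sigma^2N\ln N$, such that for every permutation in Example 3.2 and all $T\ge CN\ln N$,
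$$\frac1T\sum_{t<T}\|\nabla f(x_t)\|^2\ge c\,\sigma^2\min\{1,L\gamma n\}^2 .$$

For an ordering rule, let $T^*$ be the least $T$ for which some $\gamma>0$ guarantees $\mathcal E_T\le\epsilon$ on all instances, in all dimensions, that satisfy Assumptions 4.1–4.3 and $F_0\le\Delta$.

**Corollary 5.6.** Let $n\ge n_0$ and $\epsilon\le c\sigma^2$.

(a) If $L\Delta\ge Cn\epsilon$, then
$$T^*_{\rm RR}\ge c\Delta\Big(\frac{L+\rho n/\ln n}\epsilon+L\mathcal S\Big).$$
In particular, for general smooth functions ($\rho=L$),
$$T^*_{\rm RR}=\Theta\Big(L\Delta\Big[\frac n{\epsilon\ln n}+\min\Big\{\frac{\sqrt n\,\sigma}{\epsilon^{3/2}},\frac{\sigma^2}{\epsilon^2}\Big\}\Big]\Big).$$

(b) If $\rho=L$ and $L\Delta\ge C(n\epsilon+\sigma^2)\ln(n\sigma^2/\epsilon)$, then $T^*_{\rm IG}$ and $T^*_{\rm SS}$ are both $\Theta(L\Delta\,n\sigma/\epsilon^{3/2})$.

At $\epsilon=c\sigma^2$, a positive answer to the open question would give $O(\sqrt n\,L\Delta/\epsilon)$ iterations for RR, and SGD needs only $O(L\Delta/\epsilon)$. The true complexity of RR is $\Theta(nL\Delta/(\epsilon\ln n))$. The lower bound on this term also holds for the best iterate and for any rule that selects permutations.

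## 6 Conclusion

We determined the complexity of RR, SS and IG with constant stepsizes on smooth non-convex sums, for accuracies below the noise level and a sufficiently large initial gap. The dependence on $n$ in the optimization term of RR comes from negative curvature, which lets the iterate learn the permutation before the epoch ends.

As is usual for worst-case bounds, the hard instances depend on the stepsize. Their dimension is very large, so better rates may hold in low dimension. Two logarithmic gaps remain. We do not know whether the logarithm in Theorem 5.2(b) is necessary. Also, when $1\ll\rho n/L\le n^{o(1)}$, bound (5) and Corollary 5.6(a) may differ by a factor of up to $O(\log n)$.

## Appendix A. Proof of the main theorem

### A.1 Useful inequalities

Since $f$ is $L$-smooth,
$$\|\nabla f(x)\|^2\le2L(f(x)-f^\star).\tag{6}$$
For $0<\eta\le1/L$ and any vector $\delta$, the quadratic upper bound gives
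$$f\big(x-\eta(\nabla f(x)+\delta)\big)\le f(x)-\tfrac\eta2\|\nabla f(x)\|^2+\tfrac\eta2\|\delta\|^2.\tag{7}$$

### A.2 Main lemma

Consider one block of length $b$, with $L\gamma b\le1/8$. Renumber its iterates as $x_0,\dots,x_b$ and its sums as $E_0,\dots,E_b$. Put $g=\nabla f(x_0)$ and $Q=L^2\gamma^2\sum_{j<b}\|E_j\|^2$.

**Lemma A.1.** We have
$$\sum_{j<b}\|\nabla f(x_j)\|^2\le\tfrac{21}{10}b\|g\|^2+8Q,\tag{8}$$
$$\tfrac9{20}b\|g\|^2\le\frac{f(x_0)-f(x_b)}\gamma+\frac{\|E_b\|^2}b+4Q.\tag{9}$$

*Proof.* Let
$$r_j=\sum_{l<j}\big(\nabla f_{i_l}(x_l)-\nabla f_{i_l}(x_0)\big),\qquad D=L^2\sum_{j<b}\|x_j-x_0\|^2.$$
Then $x_j-x_0=-\gamma(jg+E_j+r_j)$, and $\|r_j\|^2\le bD$ for $j\le b$ by Cauchy–Schwarz. Hence
$$D\le3L^2\gamma^2\big(b^3\|g\|^2+b^2D\big)+3Q\le\tfrac3{64}\big(b\|g\|^2+D\big)+3Q,$$
so $D\le\frac1{20}b\|g\|^2+4Q$. The left side of (8) is at most $2b\|g\|^2+2D$, which proves (8).

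Next apply (7) with $\eta=\gamma b$ and $\delta=(E_b+r_b)/b$. Since $\frac b2\|\delta\|^2\le\|E_b\|^2/b+D$, we get
$$\tfrac b2\|g\|^2\le\frac{f(x_0)-f(x_b)}\gamma+\frac{\|E_b\|^2}b+D.$$
The bound on $D$ gives (9). ∎

### A.3 Proof of Theorem 5.1

For every block but the last, combine (8) with five times (9):
$$\sum_{j<b}\|\nabla f(x_j)\|^2\le\frac{5(f(x_0)-f(x_b))}\gamma+\frac{5\|E_b\|^2}b+28Q .$$
For the last block, (8), (6) and $Lb\le1/(8\gamma)$ bound the same sum by $5(f(x_0)-f^\star)/\gamma+8Q$. When these inequalities are added, the function values telescope, and (4) follows. ∎

## Appendix B. Proofs of the bounds for Random Reshuffling

Let $\pi:\{0,\dots,n-1\}\to[n]$ be a uniformly random bijection. Vector-valued functions of $\pi$ form a Hilbert space with inner product $\langle X,Y\rangle_2=\mathbb E\langle X,Y\rangle$ and norm $\|\cdot\|_2$. For positions $j,k$, define
$$(\Pi_{jk}X)(\pi)=X(\pi\circ(j\,k)),\qquad\Pi_{jj}=I.$$
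Each $\Pi_{jk}$ is a self-adjoint isometry.

### B.1 A second-moment inequality

**Lemma B.1.** Let $X_1,\dots,X_n$ be functions of $\pi$ with $\sum_iX_i=0$ and $\frac1n\sum_i\|X_i\|^2\le\sigma^2$ pointwise. Suppose that
$$\mathbb E\max_i\|\Pi_{jk}X_i-X_i\|^2\le\beta^2\qquad\text{for all }j,k.$$
Put $H_p(\pi)=X_{\pi(p)}(\pi)$. Then $\|H_p\|_2\le\sigma+\beta$ for every $p$. Moreover, for every set $B$ of $b$ positions,
$$\Big\|\sum_{p\in B}H_p\Big\|_2\le4\sqrt b\,(\sigma+\beta)+2b\beta .$$

*Proof.* We have $(\Pi_{pj}H_j)(\pi)=X_{\pi(p)}(\pi\circ(p\,j))$. If $j\notin\{q,k\}$, we also have $(\Pi_{qk}H_j)(\pi)=X_{\pi(j)}(\pi\circ(q\,k))$. Therefore
$$\|\Pi_{pj}H_j-H_p\|_2\le\beta,\qquad\|(\Pi_{qk}-I)H_j\|_2\le\beta\quad\text{if }j\notin\{q,k\}.\tag{10}$$
Some $j$ satisfies $\|H_j\|_2\le\sigma$. The first inequality in (10) then gives $\|H_p\|_2\le v:=\sigma+\beta$ for all $p$.

Since $\sum_jH_j=0$, we may define
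$$G_p:=\frac1n\sum_j\Pi_{pj}H_j=\frac1n\sum_j(\Pi_{pj}-I)H_j .$$
The first expression gives $\|G_p\|_2\le v$ and $\|G_p-H_p\|_2\le\beta$. For $p\ne q$, the second gives
$$\langle G_p,G_q\rangle_2=\frac1{n^2}\sum_{j,k}\big\langle(\Pi_{pj}-I)H_j,(\Pi_{qk}-I)H_k\big\rangle_2 .$$

If $\{p,j\}\cap\{q,k\}=\emptyset$, the two self-adjoint operators commute. The summand then equals $\langle(\Pi_{qk}-I)H_j,(\Pi_{pj}-I)H_k\rangle_2$, which is at most $\beta^2$ by (10).

Otherwise $j=q$, $k=p$ or $j=k$. There are at most $3n$ such pairs, and each summand is at most $4v^2$. Thus $\langle G_p,G_q\rangle_2\le\beta^2+12v^2/n$, and
$$\Big\|\sum_{p\in B}G_p\Big\|_2^2\le bv^2+b^2\Big(\beta^2+\frac{12v^2}n\Big)\le13bv^2+b^2\beta^2 .$$
Replacing each $G_p$ by $H_p$ adds at most $b\beta$ to the norm. ∎

### B.2 Stability within an epoch

**Lemma B.2.** Suppose that $L\gamma e^{2\rho\gamma n}\le1/16$. For a deterministic admissible partition in which every block lies within one epoch, RR satisfies $\mathbb E\|E_{k,j}\|^2\le121\,j\sigma^2$.

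*Proof.* Condition on the earlier epochs. Let $\pi$ be the permutation of the current epoch, and renumber its iterates as $x_0,\dots,x_n$. Define the finite number
$$\beta=2L\max_{t,p,q}\|\Pi_{pq}x_t-x_t\|_2 .$$
Each $d_i$ is $2L$-Lipschitz, so Lemma B.1 applies to $X_i=d_i(x_t)$ for each $t$. In particular,
$$\|d_{\pi(p)}(x_t)\|_2\le\sigma+\beta\qquad\text{for all }p,t.\tag{11}$$

The map $M_i(x)=x-\gamma\nabla f_i(x)$ is the gradient of $\psi_i=\frac12\|\cdot\|^2-\gamma f_i$. Both $\psi_i$ and $\frac{1+\rho\gamma}2\|\cdot\|^2-\psi_i$ are convex. Hence $M_i$ is $(1+\rho\gamma)$-Lipschitz.

Let $\pi'=\pi\circ(p\,q)$ and $x'_t=\Pi_{pq}x_t$. Then $x_0'=x_0$ and
$$x'_{t+1}-x_{t+1}=M_{\pi'(t)}(x'_t)-M_{\pi'(t)}(x_t)+\gamma\big(d_{\pi(t)}(x_t)-d_{\pi'(t)}(x_t)\big).$$
The last term vanishes unless $t\in\{p,q\}$. In those two cases its $\|\cdot\|_2$-norm is at most $2\gamma(\sigma+\beta)$, by (11). Unrolling the recursion gives
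$$\beta\le8L\gamma e^{\rho\gamma n}(\sigma+\beta).$$

The coefficient on the right is at most $1/2$, so $\beta\le16L\gamma e^{\rho\gamma n}\sigma$. The stepsize condition now yields $\beta\le\sigma$ and $\beta^2\le16L\gamma\sigma^2$. For $j\le1/(8L\gamma)$ we therefore have $j\beta^2\le2\sigma^2$. Lemma B.1, applied at the first iterate of the block, gives
$$\|E_{k,j}\|_2\le(8+2\sqrt2)\sqrt j\,\sigma\le11\sqrt j\,\sigma.\qquad∎$$

### B.3 Proof of Theorem 5.2

Let $\tau=\lfloor1/(8L\gamma)\rfloor\ge1/(16L\gamma)$ and $J=\lceil n/\tau\rceil$. Split each epoch into $J$ blocks of length $\lfloor n/J\rfloor$ or $\lceil n/J\rceil$, and cut the partition at $T$. All lengths are at most $\tau$, so the partition is admissible.

**Part (a), $n\le\tau$.** Every block but the last is a whole epoch, so $E_{k,b_k}=0$ for these blocks. By Lemma B.2, the last term of (4) is at most $CTnL^2\gamma^2\sigma^2$. In this case $nL^2\gamma^2\le L\gamma$.

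**Part (a), $n>\tau$.** Every block but the last has length at least $\tau/3$, so $K-1\le48L\gamma T$. By Lemma B.2, both error terms in (4) are at most $CTL\gamma\sigma^2$. In this case $L\gamma\le8nL^2\gamma^2$.

**The stepsize $\bar\gamma$.** Put $\kappa=\rho n/L$. Since $\ln u\le\sqrt u$,
$$L\bar\gamma\,e^{2\rho\bar\gamma n}\le\frac{(2+\kappa)^{1/16}\ln(2+\kappa)}{32(1+\kappa)}\le\frac{2+\kappa}{32(1+\kappa)}\le\frac1{16}.$$

**Part (b).** Suppose that $m$ indices of the epoch are unused at the start of block $k$. Given the past, each index of the block is uniform among them. Cauchy–Schwarz and Assumption 4.2 give
$$\mathbb E\|E_{k,j}\|^2\le j^2\,\frac nm\,\sigma^2.$$
Give each iteration $t$ of this block the weight $w_t=n/m$. Since $5+28/64\le6$, the expected error terms in (4) total at most $6\sigma^2\sum_{t<T}w_t$.

The $l$-th block from the end of an epoch has $b_k/m\le2/l$. Thus the average weight over an epoch is at most $2(1+\ln J)$. The weights are nondecreasing within an epoch, so the same bound holds for each initial segment. Finally, $J\le1+16L\gamma n$. ∎

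## Appendix C. Proofs of the lower bounds

Both constructions use a scalar coordinate $s$ as a clock and store a set of visited indices in the other coordinates. For Theorem 5.4, we raise the values of components that will not occur again in the current epoch. The method cannot react to this. In later epochs, those components push the iterate uphill, which offsets the descent made so far.

### C.1 Conventions

**Rescaling.** Suppose that functions $\hat f_i$ are run with stepsize $h$, and set
$$f_i(x)=\frac{\gamma G^2}h\,\hat f_i\Big(\frac{hx}{\gamma G}\Big).\tag{12}$$
Method (2) on the $f_i$ produces the same trajectory, rescaled. Gradients are multiplied by $G$, the smoothness constant by $h/\gamma$, and the initial gap by $\gamma G^2/h$.

**Tame maps.** A $C^1$ map between Euclidean spaces is *tame* if its norm, the operator norm of its derivative, and the Lipschitz constant of its derivative are bounded by absolute constants. A bounded number of sums, compositions, and scalar, inner or tensor products preserves tameness.

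Fix a smooth nondecreasing $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$\chi(s)=\zeta(s)\zeta(4-s),\qquad\operatorname{cl}(z)=\zeta(37-\|z\|^2)\,z,\qquad\nu(z)=\zeta(8\|z\|^2-1)\frac z{\|z\|},$$
with $\nu(0)=0$. These maps are tame, uniformly in the dimension. We have $\operatorname{cl}(z)=z$ for $\|z\|\le6$, and $\nu(z)=z/\|z\|$ for $\|z\|\ge1/2$.

**Gluing.** Suppose that several gradient fields are supported in slabs $\{s\in I_j\}$, where the intervals $I_j$ have disjoint interiors. Then a common bound on their norms, or on their Lipschitz constants, also holds for their sum. For the Lipschitz constant, split a segment at the slab boundaries.

### C.2 Storing a set of indices

Put $q=\lfloor n/4\rfloor-1$, so that $n/8\le q\le n/4$.

**Lemma C.1.** Let $n\ge n_0$ and $0<h\le1/n$. There are a Euclidean space $Z$, functions $U_i:\mathbb R\times Z\to\mathbb R$ and tame functions $\phi_i:Z\to[0,1]$, $i\in[n]$, with the following properties.

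1. For an absolute constant $C_0$, we have $|U_i|\le C_0$ and $\|\nabla U_i\|\le C_0$, and $\nabla U_i$ is $C_0\ln(1/h)$-Lipschitz. Also, $U_i=0$ for $s\le0$, and $\nabla U_i=0$ for $s\notin(0,1/2)$.
2. Run (2) with stepsize $h$ on the functions $-s+U_i(s,z)$, starting from the origin. Suppose that $i_1,\dots,i_q$ are distinct, and let $S=\{i_1,\dots,i_q\}$. Then $s_t=th$ for all $t$. For $th\ge1/2$, the coordinate $z$ stays at a point $z^*$ with
$$\phi_i(z^*)=\mathbf 1_{\{i\in S\}},\qquad\nabla\phi_i(z^*)=0\qquad\text{for all }i.$$

*Proof.* **Construction.** Let $K=\lceil10\log_2(1/h)\rceil+3$. Write $z=(z_0,\dots,z_K)$, where $z_0=u\in\mathbb R^n$ and $z_j\in(\mathbb R^{n+1})^{\otimes2^{j-1}}$ for $j\ge1$. The coordinates of $\mathbb R^{n+1}$ are numbered $0,\dots,n$.

Let $\alpha=(q+1)h\le1/4$. Put $\omega(s)=s^2(\alpha-s)^2$ on $[0,\alpha]$ and $\omega=0$ elsewhere. The recording term is the tame function
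$$R_i=-\omega(s)\operatorname{cl}(u_i).$$

For $0\le j\le K$, let $\ell_j=\frac1{48}(1/K+2^{j-K})$. Then $1\le\ell_j/\ell_{j-1}\le2$ and $\ell_K\ge1/48$. If $n_0$ is large, we also have $\ell_j\ge1/(48K)\ge h$.

Put $a_1=1/4$ and $a_{j+1}=a_j+4\ell_j$, so that $a_{K+1}\le1/2$. For $1\le j\le K$, the function $\chi_j(s)=\chi((s-a_j)/\ell_j)$ is supported on $[a_j,a_{j+1}]$.

Let $r_j$ interpolate linearly the values $r_j(th)=h\sum_{0\le l<t}\chi_j(lh)$, with $r_j=0$ for $s\le0$. It is nondecreasing and $1$-Lipschitz. Its final value lies in $[\ell_j,5\ell_j]$, because $\chi_j$ equals $1$ on an interval of length $2\ell_j$ and is supported on one of length $4\ell_j$.

Put $\Psi_1(u)=\nu((1,u))$, and $\Psi_j=\nu\otimes\nu$ for $j\ge2$. Define
$$W_j=-\ell_j\chi_j(s)\Big\langle\operatorname{cl}\Big(\frac{z_j}{\ell_j}\Big),\Psi_j\Big(\frac{z_{j-1}}{\ell_{j-1}}\Big)\Big\rangle+\int_0^s\chi_j'(v)r_j(v)\,dv,\qquad U_i=R_i+\sum_{j=1}^KW_j .$$

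Finally, let $P_i=(I-\mathbf e_i\mathbf e_i^\top)^{\otimes2^{K-1}}$, which is an orthogonal projection, and define
$$\phi_i(z)=\zeta\big(2-2\|P_i\,\nu(z_K/\ell_K)\|^2\big).$$
This function is tame because $\ell_K\ge1/48$.

**Property 1.** The first term of $W_j$ is $\ell_j$ times a tame function of $(s-a_j,z_{j-1},z_j)/\ell_j$. The integrand in the second term is bounded by $C$, is $C/\ell_j$-Lipschitz, and is supported on $[a_j,a_{j+1}]$.

Hence $|W_j|\le C\ell_j$. The gradient $\nabla W_j$ is bounded by $C$, is $CK$-Lipschitz, and is supported in $\{a_j\le s\le a_{j+1}\}$. The gradient of $R_i$ is supported in $\{0\le s\le1/4\}$. Gluing and $\sum_j\ell_j\le1$ give Property 1.

**Recording.** We verify the trajectory by induction on $t$, including the claim $s_t=th$. At $s=th$, the gradient of $R_i$ vanishes unless $1\le t\le q$.

At such a step, $u_{i_t}$ is still zero, because $i_1,\dots,i_q$ are distinct. Thus $\partial_sR_{i_t}=0$, the clock advances by exactly $h$, and $u_{i_t}$ becomes $h\omega(th)\in[h^5,h]$.

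After these steps, $u$ has support $S$ and $\|u\|\le1$. Consider the unit vector
$$m_1=\Psi_1(u/\ell_0)=\frac{(\ell_0,u)}{\sqrt{\ell_0^2+\|u\|^2}}.$$
For $i\in[n]$, it satisfies
$$(m_1)_i=0\ \text{ if }i\notin S,\qquad(m_1)_i^2\ge h^{10}/2\ \text{ if }i\in S.\tag{13}$$

**Amplification.** Put $m_j=m_1^{\otimes2^{j-1}}$. We claim that $u$ no longer changes and that $z_j=r_j(th)\,m_j$ at time $t$.

Suppose that $th\in(a_j,a_{j+1})$. Only $W_j$ contributes to $\nabla U_i$, and $z_{j-1}$ has reached its final value. Thus $\Psi_j(z_{j-1}/\ell_{j-1})=m_j$. Near this argument $\|\Psi_j\|\equiv1$, so $D\Psi_j^\top m_j=0$. Since $\|z_j\|\le5\ell_j$, the map $\operatorname{cl}$ is locally the identity. Consequently,
$$\nabla_{z_j}W_j=-\chi_j(s)\,m_j,\qquad\nabla_{z_{j-1}}W_j=0,\qquad\partial_sW_j=-\chi_j'(s)r_j(s)+\chi_j'(s)r_j(s)=0 .$$
The step adds $h$ to $s$, adds $h\chi_j(th)m_j$ to $z_j$, and changes nothing else. At all remaining times, $\nabla U_i=0$. This completes the induction.

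**Reading.** For $th\ge1/2$, we have $\nu(z_K/\ell_K)=m_K$ and
$$\|P_im_K\|^2=\big(1-(m_1)_i^2\big)^{2^{K-1}}.$$
By (13), this equals $1$ for $i\notin S$. For $i\in S$ it is at most $e^{-2}$, since $2^{K-1}\ge4h^{-10}$. The argument of $\zeta$ in $\phi_i$ is therefore $0$ in the first case and larger than $1$ in the second. In both cases $\zeta'$ vanishes there. ∎

### C.3 Proof of Theorem 5.4

Apply Lemma C.1 with $h=1/n$. We group the epochs into cycles of five and choose $M$ with $5Mn\ge T$.

**The functions.** Let $w$ be the piecewise linear function of period $9$ through the points
$$(0,0),\ (1,-1),\ (4,-1),\ (6,1),\ (8,1),\ (9,0).$$
Put $V(\eta)=-\int_0^\eta w$. Since $\int_0^9w=-1$, we have $V(\eta+9)=V(\eta)+1$.

Let $p$ be piecewise linear through $(-2,0),(-1,72),(6,72),(7,0)$ and zero elsewhere. The function $\theta(\eta)=\int_\eta^\infty p$ is tame and nonnegative, and it vanishes on $[7,\infty)$.

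Let $\lambda(s)=\zeta(2s-1)\zeta(5-s)$. It vanishes outside $(1/2,5)$ and equals $1$ on $[1,4]$.

Put $B^2=10+C_0$. For $s,v,y\in\mathbb R$ and $z^0,\dots,z^{M-1}\in Z$, define
$$g_i=-s-v+B^2V(y/B)+\sum_{k=0}^{M-1}\Big[U_i(s-5k,z^k)+B^2\lambda(s-5k)\,\phi_i(z^k)\,\theta(y/B-9k)\Big].$$
We call the second term in each bracket the *coupling*. The gradient of the $k$-th bracket is supported in $\{5k\le s\le5k+5\}$. By gluing, $\|\nabla g_i\|\le C$ and $\nabla g_i$ is $C\ln n$-Lipschitz, uniformly in $M$.

**The trajectory.** Run (2) on the $g_i$ from the origin, with stepsize $1/n$ and any permutation-based order. Clearly $v_t=t/n$. In cycle $k$, write $\eta=y/B-9k$. We prove by induction that the cycle starts with
$$s=5k,\qquad z^l=0\ \text{ for }l\ge k,\qquad\eta\in[-1,0],$$
and that $s_t=t/n$ and $\eta\in[-1,9]$ throughout the cycle.

Each step will update $\eta$ by one of the maps
$$A_0(\eta)=\eta+\frac{w(\eta)}n,\qquad A_1(\eta)=\eta+\frac{w(\eta)+p(\eta)}n .$$
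For $n\ge73$, both maps are nondecreasing. Both fix $9$ and move the points $-1$, $6$ and $8$ to the right. Hence they preserve each of the intervals $[-1,9]$, $[6,9]$ and $[8,9]$.

Let $S$ be the set of indices at positions $1,\dots,q$ in the first epoch of the cycle.

*Epoch 1.* While $s-5k\le1/2$, the coupling has zero gradient. So $(s-5k,z^k)$ follows Lemma C.1, and $z^k$ reaches $z^*$. Every later index $i$ of this epoch lies outside $S$. For these indices $\phi_i(z^*)=0$ and $\nabla\phi_i(z^*)=0$, so the coupling again has zero gradient. The clock is therefore exact, and $\eta$ follows $A_0$.

*Epochs 2–4.* Now $\lambda=1$, $\lambda'=0$ and $\nabla\phi_i(z^*)=0$. The clock remains exact and $z^k$ stays fixed. The variable $\eta$ follows $A_1$ when $i_t\in S$, and $A_0$ otherwise.

At the end of epoch 2, we have $\eta\ge6$. Otherwise $\eta$ would have stayed in $[-1,6)$ during that epoch while increasing by at least $72q/n-1\ge8$.

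At the end of epoch 4, we have $\eta\ge8$. Otherwise it would have stayed in $[6,8)$ for $2n$ steps while increasing by at least $1/n$ at each step.

*Epoch 5.* The function $\theta$ vanishes near $[8,9]$, so the coupling has zero gradient. The clock is exact, and $\eta$ follows $A_0$. The cycle ends with $\eta-9\in[-1,0]$, which completes the induction.

**Bounding the functions from below.** The couplings are nonnegative, and $V\ge-9$ on $[-1,9]$. Hence, at every iterate of cycle $k$ and for every $i$,
$$g_i\ge-10(k+1)+B^2(k-9)-C_0(k+1)=-10B^2 .$$
Define
$$\Gamma(r)=\int_{-\infty}^r\zeta(a+10B^2+1)\,da,\qquad\hat f_i=\Gamma\circ g_i.$$
Then $\hat f_i\ge0$, $\hat f_i(0)=\Gamma(0)\le C$ and $\|\nabla\hat f_i\|\le C$. Since $\nabla g_i$ is bounded, $\nabla\hat f_i$ is $C\ln n$-Lipschitz.

We have $\Gamma'=1$ on $[-10B^2,\infty)$, so $\nabla\hat f_i=\nabla g_i$ for all $i$ at every iterate. The trajectory is therefore unchanged, and $\partial_v\hat f=-1$ along it.

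Apply (12). The resulting functions have smoothness constant $C\ln n/(\gamma n)\le L$, gradients bounded by $CG$, and initial gap at most $C\gamma nG^2$. They satisfy $\|\nabla f(x_t)\|\ge G$ for all $t<T$. ∎

### C.4 Proof of Theorem 5.5

**The functions.** Let $h\in(0,1/e)$ and $\mu=\ln(1/h)$ satisfy $\mu h\le1/n$. Take $U_i$ and $\phi_i$ from Lemma C.1, and define
$$\hat f_i(s,y,z)=-\int_0^s\zeta(2-a)\,da+U_i(s,z)+\frac\mu2y^2+\delta\,\zeta(2s-1)\Big(\phi_i(z)-\frac qn\Big)\operatorname{cl}(y).$$
Choose the absolute constant $\delta\in(0,1]$ so that the $s$-derivative of the last term is at most $1/2$ in absolute value.

These functions are $C_1\mu$-smooth for an absolute constant $C_1$. They also satisfy $\|\nabla\hat f_i-\nabla\hat f\|\le C$ and $\hat f(0)-\inf\hat f\le C$.

**The trajectory.** Start at the origin and repeat any permutation. Until $s$ reaches $1/2$, the pair $(s,z)$ follows Lemma C.1. Afterwards $z=z^*$, and $s$ never decreases. While $s<1$, it increases by at least $h/2$ per step. Thus $s_t\ge1$ for $t\ge2/h$.

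The bound $|y|\le1$ is preserved, because $(1-\mu h)+h\delta\le1$. For $t\ge2/h$, it follows that
$$y_{t+1}=(1-\mu h)y_t-h\delta\Big(\mathbf 1_{\{i_t\in S\}}-\frac qn\Big),\qquad\partial_y\hat f=\mu y_t .$$

The indices in $S$ occupy positions $1,\dots,q$ of every epoch. Put $j=\lfloor q/2\rfloor$. If $t\ge2/h$ and $1\le t\bmod n\le j$, then the steps $t,\dots,t+j-1$ all use indices in $S$. Since $\mu hj\le1/8$,
$$|y_t|+|y_{t+j}|\ge\tfrac34h\delta\sum_{l<j}(1-\mu h)^l\ge\tfrac12h\delta j .$$
Each epoch contains $j$ disjoint pairs of this form. So the average of $\|\nabla\hat f\|^2$ over any epoch starting after time $2/h$ is at least $c(\mu hn)^2$. If $T\ge8/h$, such epochs cover at least $T-2/h-2n\ge T/2$ of the first $T$ iterations.

**Choice of parameters.** Let $\eta=\min\{L\gamma/C_1,1/n\}$, and choose $h\in(0,1/e)$ with $h\ln(1/h)=\eta$. Since $\eta\le\sqrt h$,
$$\frac1h\le\frac{2\ln(1/\eta)}\eta\le CN\ln N.$$
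Apply (12) with $G=c\sigma$. The smoothness constant is $C_1\eta/\gamma\le L$, the variance is at most $\sigma^2$, and $F_0\le C\gamma\sigma^2N\ln N$. Finally, $\mu hn=\eta n\ge c\min\{1,L\gamma n\}$. ∎

### C.5 Proof of Corollary 5.6

The upper bounds are (5) and the second bound in (3). For the lower bounds, suppose that $(\gamma,T)$ guarantees $\mathcal E_T\le\epsilon$ on the whole class.

**Two noiseless instances.** First take $f_i(x)=\frac L2x^2$ with $f(x_0)=\Delta$. If $\gamma\ge2/L$, every squared gradient is at least $2L\Delta>\epsilon$. Hence $\gamma<2/L$.

Next let every $f_i$ be the Huber function with curvature $L$ and slope $\sqrt{2\epsilon}$, again with $f(x_0)=\Delta$. Its squared gradient equals $2\epsilon$ wherever $f\ge\epsilon/L$, and $\epsilon/L\le\Delta/2$. Thus $f(x_t)=\Delta-2\gamma\epsilon t$ and $|f'(x_t)|^2=2\epsilon$ for all $t\le\Delta/(4\gamma\epsilon)$. It follows that
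$$T\ge\frac\Delta{4\gamma\epsilon}\ge\frac{L\Delta}{8\epsilon}\ge n.\tag{14}$$

**Part (a), curvature term.** Suppose that $\rho>0$. Apply Theorem 5.4 with smoothness constant $\rho$ and $G^2=2\epsilon$. Its functions are $L$-smooth and $\rho$-weakly convex. Their variance is at most $C\epsilon\le\sigma^2$, and their initial gap is at most $Cn\epsilon/L\le\Delta$. So we must have $\gamma<C\ln n/(\rho n)$, and (14) gives
$$T\ge\frac{c\,\rho n\Delta}{\epsilon\ln n}.$$

**Part (a), stochastic term.** Let $\mu=L/4$, so that $\mu\gamma\le1/2$. On $\mathbb R^n$, take
$$f_i(x)=\frac\mu2\|x\|^2+\sigma\langle\mathbf e_i-\mathbf 1/n,\,x\rangle,\qquad x_0=0.$$
At position $j$ of an epoch, the iterate is a multiple of the epoch's starting point plus
$$-\gamma\sigma\sum_{l<j}(1-\mu\gamma)^{j-1-l}\big(\mathbf e_{\pi(l)}-\mathbf 1/n\big).$$
This vector has conditional mean zero. By Cauchy–Schwarz, its squared norm is at least
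$$\gamma^2\sigma^2\Big(1-\frac jn\Big)\sum_{l<j}(1-\mu\gamma)^{2l}.$$
For $n/4\le j\le n/2$, we obtain $\mathbb E\|\nabla f\|^2\ge c\min\{L\gamma,nL^2\gamma^2\}\sigma^2$. Since $T\ge n$, these positions make up a constant fraction of the iterations. Therefore
$$\frac1\gamma\ge cL\min\Big\{\frac{\sigma^2}\epsilon,\frac{\sqrt n\,\sigma}{\sqrt\epsilon}\Big\},$$
and (14) gives $T\ge cL\Delta\mathcal S$. Together with (14) and the curvature term, this proves (a).

**Part (b).** Let $c_2\le1$ be the constant in the conclusion of Theorem 5.5, and put $m=\min\{1,L\gamma n\}$. Suppose that
$$\tilde\sigma^2:=\frac{2\epsilon}{c_2m^2}\le\sigma^2.$$
Then $N=n/m\le n\sigma/\sqrt\epsilon$. If $m=1$, then $\gamma N\tilde\sigma^2\le Cn\epsilon/L$. If $m<1$, then $\gamma N\tilde\sigma^2\le\sigma^2/L$.

The assumption on $\Delta$ therefore gives $\Delta\ge C\gamma\tilde\sigma^2N\ln N$, with as large a constant as needed. By (14) and $\tilde\sigma^2\ge\epsilon$, it also gives $T\ge CN\ln N$. Theorem 5.5 with noise level $\tilde\sigma$ now yields $\mathcal E_T\ge2\epsilon$, a contradiction.

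Hence $m^2<2\epsilon/(c_2\sigma^2)<1$, that is, $L\gamma n\le C\sqrt\epsilon/\sigma$. Substituting in (14) gives $T\ge cL\Delta\,n\sigma/\epsilon^{3/2}$. ∎
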